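# True Randomness Can Cancel Watermark Key Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distortion-free watermarks preserve the output law of a language model (LM) on average over the watermark key. When several responses use the same key (a *key collision*), they become correlated. Wu et al. (2024) introduced the beta-watermark to reduce this bias and proved that it cannot be removed. Their model draws the sampler's true randomness independently for each response. We ask whether correlating this randomness can *cancel* a collision, so that every output keeps exactly its watermarked law given the key while the outputs together are exactly independent LM samples.

For the beta-watermark and arbitrary token distributions $P_1,\dots,P_m$, we show that the largest cancellable strength $1-2\beta$ is, up to universal constants,
$$\min\Big\{1,\ \Big(\max_t\sum_iP_i(t)(1-P_i(t))\Big)^{-1/2}\Big\}.$$
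We find its worst-case value exactly. This value is asymptotic to $\sqrt{2/(\pi m)}$, against $1/m$ for a shared context history, and a simple sampler attains it under adaptive prompts. For general watermarks, we show that one entropy inequality determines the cancellable strength up to a sharp factor of order $\log B/\log\log B$, where $B$ bounds the likelihood ratio.

## 1 Introduction

A watermark lets a provider recognize text produced by its own model. A secret key steers the sampler, and a detector tests the text for correlation with that key (Aaronson, 2022; Kirchenbauer et al., 2023). Distortion-free watermarks do this without changing the law of a single response (Kuditipudi et al., 2023; Hu et al., 2023).

This guarantee fails for several responses that share a key. Wu et al. (2024) proved that no nontrivial watermark is *strongly distortion-free* under key collisions. They also distinguished two kinds of rules. Gumbel-reparametrization and inverse-sampling are deterministic given the key, whereas permute-reweight still uses true randomness. Their beta-watermark adds more true randomness and so trades strength for a smaller bias.

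However, their definition multiplies the conditional probabilities of the responses given the key. It therefore assumes that each response gets independent true randomness. The provider is free to correlate this randomness, and a detector that reads one response cannot tell the difference. We ask:

*For which $\beta$ can true randomness exactly cancel the correlation created by a shared key, without changing the beta-watermark seen in any one response?*

Our contributions are the following.

- We answer the question up to universal constants for all token distributions, with a separate $\beta$ allowed for each response. The deciding quantity is a *collision load*, maximized over single tokens (Theorem 5.2).
- We find the exact worst-case threshold and attain it with a sampler whose only state across responses is a counter (Theorem 5.4).
- We give a criterion for every distortion-free rule and prove that its loss is of optimal order (Theorem 4.4). For deterministic rules, correlation gains almost nothing once a rare token is present (Theorem 4.2).

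## 2 Related Work

**Watermarks under key reuse.** The impossibility results of Wu et al. (2024, 2025) concern responses that are independent given the key. Hu et al. (2023) and Dathathri et al. (2024) preserve the joint law with a shared context history, under which one response uses a key and the others skip it. SOLO (Guo et al., 2026) keeps this single owner and makes collisions rarer. ClockMark (Qiu et al., 2026) resumes an exponential race at contexts repeated within a response; see also Sander et al. (2026). Christ et al. (2023) obtain computational undetectability with different keys and a different detector. We fix the keys, the detector and the law of every output given the key, and we optimize over all joint samplers.

**Independent signals about a common state.** He, Sandomirskiy and Tamuz (2022) study independent signals that each carry information about a state. They characterize Pareto-optimal structures, solve the case of two signals and a binary state, and give information-theoretic necessary conditions for feasibility. Theorem 4.4(a) is a standard condition of that kind, and our contribution is its converse. Their example of a state equal to the majority of independent signs underlies Theorem 5.4.

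**Comparison theorems.** Theorem 4.4(b) is an analogue, for arbitrary finite product measures, of van Handel's (2025) convex-order comparison of subgaussian and Gaussian vectors. In our setting a universal constant is impossible. Lemmas B.1(i) and B.2 adapt the Cauchy-channel proof by Liu and Zadik (2026) of the Bernoulli theorem of Bednorz and Latała (2014). Bednorz and Martynek (2022) proved the corresponding decomposition for empirical processes. We add planted observations, an idea from the proof of the spread lemma by Mossel et al. (2025); see Park and Pham (2024) for related results on positive processes. Theorem 5.2 also uses Marton's (1996) coupling.

## 3 Preliminary

**Notations.** Let $V$ be a finite vocabulary. The key $k$ has a law $\mu$ of full support on a finite set $K$. For rules with continuous keys, we merge keys that produce the same output laws. We write $\mathrm{KL}$ for relative entropy and $\mathrm{clip}(z,p)=\max\{-p,\min\{z,p\}\}$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

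**Watermark generator.** A pseudo-random distribution adjustment rule (PDA-rule) maps a token distribution $P$ and a key to a distribution $F(P,k)$. It is distortion-free if $\mathbb E_kF(P,k)=P$. Keys are obtained by hashing a context, such as an $n$-gram or a position. As usual, we treat the keys of distinct contexts as independent.

**Beta-watermark.** The key is a uniform ordering $\pi$ of $V$. Place the tokens on $[0,1]$ in this order, giving token $t$ an interval $I_t$ of length $P(t)$. Let $L_t$ and $R_t$ be the masses to its left and right. Permute-reweight is the rule
$$F_{PR}(P,\pi)(t)=2\,|I_t\cap[1/2,1]|=P(t)+\mathrm{clip}(L_t-R_t,P(t)).\tag{1}$$
Write $\pi^+=\pi$, and let $\pi^-$ be the reversed ordering. Reversal exchanges $L_t$ and $R_t$, so
$$F_{PR}(P,\pi^+)+F_{PR}(P,\pi^-)=2P.\tag{2}$$
For $\beta\in[0,1/2]$, the beta PDA-rule is
$$F_\beta(P,\pi)=(1-\beta)F_{PR}(P,\pi^+)+\beta F_{PR}(P,\pi^-)=P+(1-2\beta)\big(F_{PR}(P,\pi)-P\big).$$
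We call $\delta=1-2\beta$ its *strength*. The beta-watermark applies this rule, except that it samples from $P$ at a context already used in the same response.

## 4 Cancelling Key Collisions with True Randomness

Suppose that $m$ sampling steps share a key. They form a *system* $Q=(Q_1,\dots,Q_m)$, where $Q_i(k)$ is a token distribution with mean $P_i$. For example, $Q_i(k)=F(P_i,k)$. Proofs are deferred to Appendix B.

**Definition 4.1 (Cancellable system).** A system $Q$ is *cancellable* if there are random variables $(k,X_1,\dots,X_m)$ with $k\sim\mu$ such that

1. given $k$, each $X_i$ has law $Q_i(k)$;
2. $(X_1,\dots,X_m)$ has law $P_1\otimes\dots\otimes P_m$.

Put $Q_i^\delta=P_i+\delta(Q_i-P_i)$. The *cancellable strength* $\delta^*(Q)$ is the largest $\delta\in[0,1]$ for which $Q^\delta$ is cancellable.

For fixed $\mu,P_1,\dots,P_m$, the cancellable systems form a compact convex set $\mathcal C$, since they are a linear image of a polytope of couplings. When $Q$ is permute-reweight, $Q^\delta$ is the beta rule of strength $\delta$. Giving the key to one uniformly chosen response shows that always $\delta^*(Q)\ge1/m$. This is the average strength that a shared context history provides.

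### 4.1 Deterministic PDA-Rules

**Theorem 4.2.** Let $Q_1(k)=\dots=Q_m(k)$ be a point mass for every $k$, with mean $P$. If $p$ is the smallest positive probability of $P$, then
$$\frac1m\le\delta^*(Q)\le\frac1m+\frac{(m-1)p}{2}.$$

This covers Gumbel-reparametrization and inverse-sampling on a repeated prompt. If $p\le m^{-2}$, no joint sampler improves on the context history by more than a factor $3/2$.

### 4.2 An Entropy Criterion for All PDA-Rules

**Definition 4.3 (Entropy condition).** A system satisfies (E) if, for every distribution $\nu$ on $K$,
$$\sum_{i=1}^m\mathrm{KL}\big(\mathbb E_{u\sim\nu}Q_i(u)\,\big\|\,P_i\big)\le\mathrm{KL}(\nu\|\mu).\tag{E}$$

For identical rules, (E) says that $m\eta\le1$, where $\eta$ is the strong data-processing constant of the channel from key to token at the input law $\mu$.

**Theorem 4.4.** Let $B\ge16$.

(a) Every cancellable system satisfies (E).

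(b) If $Q$ satisfies (E) and $Q_i(k)\le BP_i$ for all $i,k$, then $\delta^*(Q)\ge c\log\log B/\log B$.

(c) Some system of identical rules satisfies the hypotheses of (b) and has $\delta^*(Q)\le C\log\log B/\log B$.

Thus $\delta^*(Q)$ is within a factor $O(\log B/\log\log B)$ of the largest $\delta$ for which $Q^\delta$ satisfies (E). The factor does not depend on the vocabulary, the key space or the number of collisions. For the beta rule it is a constant, because $F_\beta(P,\pi)\le2P$.

## 5 Removing the Distribution Bias of Beta-Watermark

We now evaluate the criterion for permutation keys. The difficulty is that moving one token shifts the midpoint of every layout, and so changes the probabilities of other tokens in every response. Nevertheless, only a condition on individual tokens remains.

**Definition 5.1 (Collision load).** Beta rules of strengths $\delta_1,\dots,\delta_m\in[0,1]$ at distributions $P_1,\dots,P_m$ have load
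$$\mathcal L=\max_{t\in V}\sum_{i=1}^m\delta_i^2P_i(t)(1-P_i(t)).$$

**Theorem 5.2.** If these rules are cancellable, then $\mathcal L\le8$. Conversely, if $\mathcal L\le1$, the beta rules of strengths $c\delta_1,\dots,c\delta_m$ are cancellable.

**Corollary 5.3.** The largest common cancellable strength satisfies
$$\delta^*\asymp\min\Big\{1,\Big(\max_t\sum_iP_i(t)(1-P_i(t))\Big)^{-1/2}\Big\}.$$
If all $P_i$ equal $P$, whose largest probability is $p_{\max}$, then $\delta^*\asymp\min\{1,(mp_{\max}(1-p_{\max}))^{-1/2}\}$.

Both formulas follow by taking equal strengths in Theorem 5.2. A constant strength therefore survives on the order of $1/p_{\max}$ collisions at a flat distribution. Nearly deterministic distributions also tolerate many collisions.

The theorem extends to whole responses generated in lockstep with position hashing. At each position the $m$ distributions are known and the key is fresh, so we may sample from a cancelling law. By induction on the position, the responses are exactly independent LM samples.

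The next result is exact, and it also covers responses generated one after another. For independent fair signs $\xi_i$, put
$$\rho_m=\frac1m\mathbb E\Big|\sum_{i=1}^m\xi_i\Big|=2^{1-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}\sim\sqrt{\frac2{\pi m}}.$$

**Theorem 5.4.** Let $|V|\ge2$. The rule $F_\beta$ is cancellable at every $P_1,\dots,P_m$ if and only if $1-2\beta\le\rho_m$. In that case Algorithm 1 has the following properties.

(a) For fixed prompts and given all watermark keys, each whole response has exactly the law of the beta-watermark.

(b) The $m$ responses have exactly the joint law produced by the unwatermarked LM, even if prompts depend on earlier responses.

By (a), every detector of a single response keeps its error rates, including after edits to that response. Table 1 lists some values.

*Table 1: Strength per response on a key used by $m$ responses, with zero joint bias.*

| $m$ | 2 | 3 | 5 | 10 | 100 |
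|---|---|---|---|---|---|
| Shared context history (average) | 0.500 | 0.333 | 0.200 | 0.100 | 0.010 |
| Algorithm 1 (worst-case optimal) | 0.500 | 0.500 | 0.375 | 0.246 | 0.080 |

## 6 Conclusion

**Discussion and Limitations.** Theorems 4.4(b) and 5.2 are existence results with unoptimized constants. Their samplers solve an exponentially large linear program and need all $m$ distributions in advance. Algorithm 1 is efficient and sequential, but it fixes $m$ and uses the worst-case strength at every context. We do not have an efficient sequential sampler that attains the load bound. We report no experiments.

We have shown that correlated true randomness can remove the joint bias of the beta-watermark while leaving each response unchanged. The collision load determines how much strength can be kept.

## Appendix A. Algorithm

**Algorithm 1 (Correlated beta-watermark generator).** Fix $m$ and $\delta=1-2\beta\le\rho_m$. Each context $a$ has its usual key $\pi_a$. It also has private fair signs $\xi_{a,1},\dots,\xi_{a,m}$, and all these variables are independent. Let $\sigma_a$ be the majority of the signs, with ties broken by one further fair coin. The signs and the coin can be derived from a second secret key.

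At each step of response $i$, with context $a$ and LM distribution $P$:

1. If $a$ was already used in this response, sample from $P$.
2. Otherwise, with probability $\delta/\rho_m$ sample from $F_{PR}(P,\pi_a^{\sigma_a\xi_{a,i}})$, and with the remaining probability sample from $P$.

The detector is that of Wu et al. (2024).

## Appendix B. Missing Proofs

### B.1 Proof of Theorem 4.2

Let $P(t)=p$, and let $A$ be the event that $Q_1(k)$ is the point mass at $t$. Then $\Pr(A)=p$. In a cancelling law for $Q^\delta$, let $N$ count the outputs equal to $t$. Condition 1 gives $\mathbb E[N\mid A]\ge m\delta$, and condition 2 makes $N$ binomial. Since $N\le1+\binom N2$,
$$m\delta p\le\mathbb E[N\mathbf 1_A]\le p+\binom m2p^2.\qquad\square$$

### B.2 Proof of Theorem 4.4(a)

Feed $\nu$ into the channel $k\mapsto(X_1,\dots,X_m)$ of a cancelling law. By data processing, the output has relative entropy at most $\mathrm{KL}(\nu\|\mu)$ with respect to $\bigotimes_iP_i$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. This gives (E). $\square$

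### B.3 Proof of Theorem 4.4(b)

A *score* is a real array $\theta=(\theta_{u,i}(x))$, where $u\in K$ and $x\in\operatorname{supp}P_i$. Put $q_{u,i}(x)=Q_i(u)(x)/P_i(x)\le B$. For a random array $\varphi$, write
$$[\varphi]=\mathbb E\sum_i\sum_xP_i(x)\varphi_i(x).$$
An omitted key index means the true key $k$. For any system $Q'$ with means $P_i$, define
$$A(Q',\theta)=\mathbb E\sum_i\langle Q'_i(k)-P_i,\theta_{k,i}\rangle,\qquad W(\theta)=\max_{Q'\in\mathcal C}A(Q',\theta)\ge0.$$
Call $\theta$ *centered* if $\langle P_i,\theta_{u,i}\rangle=0$ for all $u,i$. Centering leaves $A$ and $W$ unchanged and at most doubles $[|\theta|]$.

Let $\Lambda=4+\log(1+B)$. We have $A(Q^\delta,\theta)=\delta A(Q,\theta)$, and $\mathcal C$ is compact and convex. By the separation theorem it suffices to prove, for centered $\theta$, that
$$A(Q,\theta)\le C\frac{\Lambda}{\log\Lambda}W(\theta).\tag{3}$$

We use the following identity of Chyzak and Nielsen (2019): a standard Cauchy law shifted by $\Delta$ has relative entropy $\log(1+\Delta^2/4)$ with respect to the unshifted law.

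**Part 1. An auxiliary experiment.** Fix a centered $\theta$ and $\varepsilon\in[0,1]$. Given $k$, independently assign each index $i$ a type.

- With probability $1/2$ it is *plain*. Draw $X_i\sim P_i$ and an independent standard Cauchy variable $Z_i$.
- With probability $\varepsilon/4$ it is *planted*. Draw $X_i\sim Q_i(k)$ and an independent standard Cauchy variable $Z_i$ conditioned to be negative.
- Otherwise it is *absent*.

At scale $\ell>0$, an index is *visible* if it is plain, or if it is planted and $\theta_{k,i}(X_i)\ge\ell$. For a visible index we observe $O_i=(X_i,Y_i)$, where $Y_i=\theta_{k,i}(X_i)+\ell Z_i$. Otherwise $O_i=\varnothing$. The types are not observed.

Let $\nu_i$ be the posterior of $k$ given $(O_j)_{j\ne i}$. Draw $u_i\sim\nu_i$ with fresh randomness, and put
$$h_i^\ell=\theta_{u_i,i},\qquad b_i^\ell(x)=\mathbb E_{u\sim\nu_i}\,q_{u,i}(x)\mathbf 1\{\theta_{u,i}(x)\ge\ell\},\qquad\psi(z)=\min\{1,z^2\}.$$

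**Lemma B.1.**

(i) If $\varepsilon=0$, then $\int_0^\infty[\psi((\theta-h^\ell)/\ell)]\,d\ell\le32\pi W(\theta)$.

(ii) For every $\varepsilon$, $\int_0^\infty[\min\{1,\varepsilon b^\ell\}]\,d\ell\le64\pi W(\theta)+2[|\theta|]$.

*Proof.* The number $W(\theta)$ is the maximum of $\mathbb E\sum_i\theta_{k,i}(X'_i)$ over couplings of $k$ with $X'\sim\bigotimes_iP_i$. By linear programming duality there are numbers $\alpha_u$ with
$$W(\theta)=\mathbb E\max_u\Big(\alpha_u+\sum_i\theta_{u,i}(X'_i)\Big)-\mathbb E\alpha_k.$$
Use the same types and the same $X_i,Z_i$ at all scales. Let $H=\max_uH_u$, where
$$H_u(\ell)=\alpha_u+\sum_{i\text{ visible}}\Big(\min\{\theta_{u,i}(X_i),Y_i\}-\min\{\theta_{k,i}(X_i),Y_i\}\Big).$$
Each summand is piecewise linear and nondecreasing in $\ell$. A planted summand is nonpositive, so its disappearance cannot decrease $H_u$. Hence $H$ is nondecreasing, and $H\ge H_k=\alpha_k$. For large $\ell$,
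$$H(\ell)=\max_u\Big(\alpha_u+\sum_{i:Z_i>0}\theta_{u,i}(X_i)\Big)-\sum_{i:Z_i>0}\theta_{k,i}(X_i).$$
The indices with $Z_i>0$, together with their tokens, are independent of $k$. The last sum therefore has mean zero. Restoring the other indices with fresh samples from $P_i$ can only increase the expected maximum, by centering and Jensen's inequality. Thus
$$\int_0^\infty\mathbb EH'(\ell)\,d\ell\le W(\theta).\tag{4}$$

The first maximizer $\hat u$ is a function of the observations at scale $\ell$. For almost every $\ell$ we have $H'(\ell)=H'_{\hat u}(\ell)$. This derivative is the sum of $|Z_i|$ over the visible indices at which $Y_i-\theta_{\hat u,i}(X_i)$ and $Z_i$ have opposite signs. It is thus the cost of guessing the signs of the $Z_i$ from the observations, when an error costs $|Z_i|$.

Let $w(z)=z_+/(\pi(1+z^2))$. Condition on $(O_j)_{j\ne i}$. At $O_i=(x,\ell y)$, the two possible guesses have cost densities $P_i(x)G_+(y)/2$ and $P_i(x)G_-(y)/2$. Omitting $i,x$ from the notation,
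$$G_+(y)=\mathbb E_{u\sim\nu_i}w(y-\theta_u/\ell),\qquad G_-(y)=\mathbb E_{u'\sim\nu_i}\big(1+\varepsilon q_{u'}\mathbf 1\{\theta_{u'}\ge\ell\}\big)w(\theta_{u'}/\ell-y).$$
Every guess pays at least the smaller cost. So (4) gives
$$\int_0^\infty\Big[\int_{\mathbb R}\min\{G_+,G_-\}\,dy\Big]d\ell\le2W(\theta).\tag{5}$$
For $\Delta\ge0$,
$$\int_{\mathbb R}\min\{w(z),w(\Delta-z)\}\,dz\ge\frac{\int_0^\Delta\min\{z,\Delta-z\}\,dz}{\pi(1+\Delta^2)}\ge\frac{\psi(\Delta)}{8\pi}.\tag{6}$$

For (i), draw $u,u'$ independently from $\nu_i$. A minimum of means is at least the mean of the minimum. By (6) and symmetry, the inner integral in (5) is at least $\mathbb E\psi((\theta_u-\theta_{u'})/\ell)/(16\pi)$. Given $(O_j)_{j\neq i}$, the pair $(k,u_i)$ has the law of $(u,u')$. This proves (i).

For (ii), we may assume $b^\ell>0$. Keep only the planted term of $G_-$. Draw $u\sim\nu_i$, and independently draw $u'$ with density $q_{u'}\mathbf 1\{\theta_{u'}\ge\ell\}/b^\ell$ relative to $\nu_i$. When $\theta_u\le\ell/2$, (6) applies with $\Delta\ge1/2$. The inner integral is then at least
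$$\frac{\min\{1,\varepsilon b^\ell\}\,\nu_i(\theta_u\le\ell/2)}{32\pi}\ge\frac{\min\{1,\varepsilon b^\ell\}-\nu_i(\theta_u>\ell/2)}{32\pi}.$$
Since $\int_0^\infty[\nu_i(\theta_u>\ell/2)]\,d\ell=2[\theta_+]$, (ii) follows. $\square$

**Part 2. Splitting the score.**

**Lemma B.2.** For centered $\theta$ and $W'>W(\theta)$, there is a score $g$ with $[|\theta-g|]\le CW'$ such that $|A(Q',g)|\le CW'$ for every system $Q'$ with means $P_i$ that satisfies (E).

*Proof.* Take $\varepsilon=0$, and let $D(\ell)$ be the integrand in Lemma B.1(i). We have
$$\int_1^2\sum_{n\in\mathbb Z}\tau2^nD(\tau2^n)\frac{d\tau}\tau=\int_0^\infty D(\ell)\,d\ell.$$
So the sum is at most $CW'$ for some $\tau$. Choose $\ell_0=\tau2^n$ with $\ell_0\ge\max|\theta|$ and $m\max|\theta|^2/\ell_0\le W'$. Put $\ell_j=2^{-j}\ell_0$.

Run the experiment at the scales $\ell_1,\ell_2,\dots$, independently given $k$. Let $h_j=h^{\ell_j}$ for $j\ge1$, and let $h_0=0$. Put
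$$e_j=\psi((\theta-h_j)/\ell_j),\qquad S=\sum_{j\ge0}\ell_je_j.$$
Then $[S]\le CW'$. Define
$$d_j=\mathrm{clip}(h_j-h_{j-1},3\ell_j),\qquad g_j=d_1+\dots+d_j,\qquad g_0=0,\qquad g_\infty=\lim_jg_j.$$

Fix $(i,x)$. Let $J\ge1$ be the first index with $|\theta-h_J|>\ell_J$, or $J=\infty$ with $\ell_\infty=0$ if there is none. Then $\ell_J\le S$. For $j<J$ no clipping occurs, so $g_j=h_j$. For $j\ge J$,
$$|\theta-g_j|\le\ell_{J-1}+\sum_{l\ge J}3\ell_l=8\ell_J.$$
It follows that $|\theta-g_\infty|\le8S$ and
$$\sum_{j\ge0}\ell_j\log\Big(1+\frac{(\theta-g_j)^2}{\ell_j^2}\Big)\le S+\ell_J\sum_{n\ge0}2^{-n}\log(1+64\cdot4^n)\le CS.\tag{7}$$
We also have $(d_j/(3\ell_j))^2\le e_j+e_{j-1}$. This is clear if either term equals $1$. Otherwise it follows from $|d_j|\le\ell_j(\sqrt{e_j}+2\sqrt{e_{j-1}})$.

Let $\mathcal F_j$ be generated by the observations and estimates of the first $j$ experiments. Let $I_j=I(k;\mathcal F_j)$ be the mutual information, with $I_0=0$. Compare experiment $j+1$ with the one in which the $\mathcal F_j$-measurable array $g_j$ replaces $\theta$. The Cauchy identity gives
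$$I_{j+1}-I_j\le\tfrac12\big[\log(1+(\theta-g_j)^2/\ell_j^2)\big].$$
By (7), $\sum_{j\ge1}\ell_jI_j=\sum_{j\ge0}\ell_j(I_{j+1}-I_j)\le CW'$.

For $|f|\le1$, the variational formula for entropy and $e^f\le1+f+f^2$ give
$$\langle P'-P,f\rangle\le\mathrm{KL}(P'\|P)+\langle P,f^2\rangle.$$
Apply this given $\mathcal F_j$, with $f=\pm d_j/(3\ell_j)$ and $P'=\mathbb E[Q'_i(k)\mid\mathcal F_j]$. Sum over $i$, and apply (E) to the posterior of $k$. This yields
$$\Big|\mathbb E\sum_i\langle Q'_i(k)-P_i,d_{j,i}\rangle\Big|\le3\ell_j\big(I_j+[e_j]+[e_{j-1}]\big).$$
The sum over $j$ is at most $CW'$. The score $g_u=\mathbb E[g_\infty\mid k=u]$ therefore satisfies the bound on $A$. Jensen's inequality gives $[|\theta-g|]\le8[S]$. $\square$

**Part 3. The remainder.**

**Lemma B.3.** Every centered score $r$ satisfies $A(Q,r)\le C\frac{\Lambda}{\log\Lambda}\big(W(r)+[|r|]\big)$.

*Proof.* Let $M=[qr_+]\ge A(Q,r)$. Run the experiment for $r$ with $\varepsilon=\log\Lambda/(e\Lambda)$. Put
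$$\kappa=\log(1/\varepsilon)-1=\log(\Lambda/\log\Lambda)\ge\max\{1,\tfrac12\log\Lambda\}.$$

We first bound the information $I(\ell)=I(k;O_1,\dots,O_m)$. Compare each $O_i$, given $k$, with the observation for $r=0$ and $\varepsilon=0$. The outcome $\varnothing$ contributes a nonpositive term to their relative entropy. On the other outcomes, let $f_1,f_2,f_0$ be the plain, planted and reference densities. Then $f_2\le Bf_1$ and $f_1/f_0\le(1+|r|/\ell)^2$. Hence
$$(f_1+f_2)\log\frac{f_1+f_2}{f_0}\le f_1\log\frac{f_1}{f_0}+f_2\big(1+\log(1+B)+2\log(1+|r|/\ell)\big).$$
Integrating and summing over $i$ gives
$$I(\ell)\le\tfrac12\Big[\log\Big(1+\frac{r^2}{4\ell^2}\Big)\Big]+\frac\varepsilon4\Big[q\mathbf 1\{r\ge\ell\}\big(1+\log(1+B)+2\log(1+|r|/\ell)\big)\Big].$$
For $z>0$ we have $\int_0^\infty\log(1+z^2/\ell^2)\,d\ell=\pi z$ and $\int_0^z\log(1+z/\ell)\,d\ell=2z\log2$. Therefore
$$\int_0^\infty I(\ell)\,d\ell\le[|r|]+\varepsilon\Lambda M/4.\tag{8}$$

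Next let $\bar q_i=\mathbb E_{u\sim\nu_i}q_{u,i}\ge b_i^\ell$. Each $\nu_i$ is a conditional mean of the full posterior. Convexity of relative entropy and (E) give $[\bar q\log\bar q-\bar q+1]\le I(\ell)$. The function inside the brackets is nonnegative, and it is at least $\kappa\bar q$ when $\bar q>1/\varepsilon$. Thus
$$[\min\{1,\varepsilon b^\ell\}]\ge\varepsilon[b^\ell]-\varepsilon[\bar q\mathbf 1\{\bar q>1/\varepsilon\}]\ge\varepsilon[b^\ell]-\varepsilon I(\ell)/\kappa.$$
Now $\int_0^\infty[b^\ell]\,d\ell=M$. Lemma B.1(ii) and (8) give
$$\varepsilon M\Big(1-\frac{\varepsilon\Lambda}{4\kappa}\Big)\le64\pi W(r)+3[|r|].$$
Since $\varepsilon\Lambda/(4\kappa)\le1/2$, the lemma follows. $\square$

**Part 4. Conclusion.** Take $g$ from Lemma B.2, and let $r$ be the centered version of $\theta-g$. Then $[|r|]\le CW'$. Every system in $\mathcal C$ satisfies (E), by Theorem 4.4(a). Hence
$$W(r)\le W(\theta)+\max_{Q'\in\mathcal C}|A(Q',g)|\le CW'.$$
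Apply Lemmas B.2 and B.3 to $A(Q,\theta)=A(Q,g)+A(Q,r)$, and let $W'\downarrow W(\theta)$. This proves (3). $\square$

### B.4 Proof of Theorem 4.4(c)

Let $n=\lfloor\log_2B\rfloor$. The key is a uniform array of bits $k_{l,a}$, where $l\le n$ and $a\in\mathbb Z_m$. A token is a sequence $(a_l,z_l)_{l\le n}\in(\mathbb Z_m\times\{0,1\})^n$. It *agrees* with $k$ if $z_l=k_{l,a_l}$ for all $l$. Let each $Q_i(k)$ be uniform on the tokens that agree with $k$. Its mean $P$ is uniform, and $Q_i(k)\le2^nP$.

**Part 1. The entropy condition.** Each term on the left of (E) is an average over $(a_l)_{l\le n}$. The quantity averaged is the relative entropy of $(k_{l,a_l})_{l\le n}$ under $\nu$ with respect to uniform bits. The $m$ simultaneous cyclic shifts of $(a_l)$ partition the key coordinates. Superadditivity of relative entropy over this partition proves (E).

**Part 2. The upper bound.** By enlarging $C$, we may assume $n\ge70$, so that $\gamma=16\log n/n<1$. Put $j=\lceil\gamma m\rceil$ and $y=j/(2m)\le1/2$.

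Call a sequence of pairs $(a,z)$ *consistent* if equal values of $a$ carry equal bits. The exponential generating function for consistent sequences is $(2e^y-1)^m$. Also
$$2e^y-1=e^{2y}\big(1-(1-e^{-y})^2\big)\le e^{2y-y^2/2}.$$
So $j$ independent uniform pairs are consistent with probability at most
$$\frac{j!\,(2e^y-1)^m}{(2my)^j}\le e\sqrt j\,e^{-j^2/(8m)}.$$
The $n$ rows of a token are independent under $P$. Among $m$ independent tokens, some $j$ therefore agree with a common key with probability at most
$$\binom mj(e\sqrt m)^ne^{-nj^2/(8m)}\le(e\sqrt m)^n\Big(\frac e{16n\log n}\Big)^j.$$
This tends to zero as $m\to\infty$. In a cancelling law for $Q^\delta$, the expected number of outputs that agree with $k$ is at least $\delta m$. Hence $\delta m\le j+o(m)$, and $\delta^*(Q)\le17\log n/n$ for large $m$. $\square$

### B.5 Proof of Theorem 5.2

Generate $\pi$ by sorting independent uniform variables $U_t\in[0,1]$.

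**Part 1. Necessity.** Given a cancelling law, draw $U$ given $\pi$, independently of the outputs. Fix $t$ and $i$ with $p=P_i(t)\in(0,1)$, and put $\kappa=\min\{p,1-p\}$. The function
$$\phi(y)=\mathbb E[\mathrm{clip}(L_t-R_t,p)\mid U_t=y]$$
is nondecreasing and satisfies $\phi(1-y)=-\phi(y)$. In particular it is nonnegative on $[1/2,1]$.

For $|z|\le1-p$ we have $\mathrm{clip}(z,p)\ge\kappa(2z/(1-p)-1)$. Indeed, the left side is at least $\kappa z/(1-p)$ for $z\ge0$, and at least $-\kappa$ for $z<0$. Given $U_t=y$, the mean of $L_t-R_t$ is $(2y-1)(1-p)$. So $\phi(y)\ge\kappa(4y-3)$. By (1),
$$\mathbb E\big[(2U_t-1)(\mathbf 1\{X_i=t\}-p)\big]\ge2\delta_i\kappa\int_{3/4}^1(2y-1)(4y-3)\,dy\ge\frac5{24}\delta_ip(1-p).$$
The centered indicators are orthogonal for different $i$, and $\mathbb E(2U_t-1)^2=1/3$. Bessel's inequality gives
$$\Big(\frac5{24}\Big)^2\sum_i\delta_i^2P_i(t)(1-P_i(t))\le\frac13.$$
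Hence $\mathcal L\le8$.

**Part 2. The effect of moving tokens.** Fix $P$, write $p_s=P(s)$, and discard tokens of probability zero. A point mass is unchanged by the rule, so assume that $P$ is not one. Put $v_s=p_s(1-p_s)$.

**Lemma B.4.** For $f:V\to\mathbb R$, let $G(\pi)=\langle F_{PR}(P,\pi),f\rangle$. There are functions $\Gamma_s(\pi)\ge0$ such that
$$\mathbb E\sum_s\Gamma_s^2/v_s\le C\operatorname{Var}_P(f),$$
and such that $|G(\pi)-G(\pi')|\le\sum_{s\in S}\Gamma_s(\pi)$ whenever $\pi,\pi'$ order $V\setminus S$ identically.

*Proof.* Adding a constant to $f$ changes neither assertion.

Suppose first that $p_t>1/2$ for some $t$, and normalize $f(t)=0$. Then $G(\pi)$ is the sum of $2p_sf(s)$ over the tokens $s$ after $t$. Take $\Gamma_s=2p_s|f(s)|$ for $s\ne t$, and $\Gamma_t=2\mathbb E_P|f|$. By Cauchy–Schwarz, $(\mathbb E_P|f|)^2\le(1-p_t)\mathbb E_Pf^2$. Therefore
$$\sum_s\Gamma_s^2/v_s\le16\,\mathbb E_Pf^2\le32\operatorname{Var}_P(f).$$

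Now suppose that all $p_s\le1/2$, and normalize $\mathbb E_Pf=0$. Delete $s$ from $\pi$ and lay the other tokens on $[0,1-p_s]$. Let $\varphi_s$ equal $|f(t)|$ on the interval of $t$, and zero outside this layout. Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. Put
$$J_s=[\tfrac12-p_s,\tfrac12],\qquad\Gamma_s=2p_s|f(s)|+8\int_{J_s}\mathcal M\varphi_s.$$

Let $D=P(S)>0$. Each token $s\in S$ contributes at most $2p_s|f(s)|$ to $|G(\pi)-G(\pi')|$. The interval of any other token moves by at most $D$. By (1), these other tokens contribute at most
$$T=2\sum_{t\notin S}|f(t)|\,\big|I_t\cap[\tfrac12-D,\tfrac12+D]\big|.$$
Deleting $s\in S$ shifts each remaining interval left by at most $D$. Thus, for every $x\in J_s$,
$$T\le2\int_{1/2-2D}^{1/2+D}\varphi_s\le2\int_{x-2D}^{x+2D}\varphi_s\le8D\,\mathcal M\varphi_s(x).$$
Integrate over $J_s$, sum over $s\in S$, and divide by $D$. This gives $T\le8\sum_{s\in S}\int_{J_s}\mathcal M\varphi_s$, which proves the difference bound.

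For the moment bound, place all tokens on a circle of length one in a uniform cyclic order. Let $\varphi$ be the periodic function equal to $|f(t)|$ on the arc of $t$. For each fixed $s$, deleting its arc leaves a uniform linear ordering of the other tokens. In this layout, $J_s$ is the arc antipodal to the arc of $s$, and $\varphi_s\le\varphi$. These antipodal arcs partition the circle. Hence
$$\sum_s\mathbb E\int_{J_s}(\mathcal M\varphi_s)^2\le\mathbb E\int_0^1(\mathcal M\varphi)^2\le C\,\mathbb E\int_0^1\varphi^2=C\,\mathbb E_Pf^2.$$
The second inequality is the $L^2$ Hardy–Littlewood maximal inequality on the circle. Finally, $v_s\ge p_s/2$, and Cauchy–Schwarz gives
$$\Gamma_s^2/p_s\le8p_sf(s)^2+128\int_{J_s}(\mathcal M\varphi_s)^2.\qquad\square$$

**Part 3. Sufficiency.** Let $\nu$ be a law on orderings. Lift it to $[0,1]^V$ with density $\nu(\pi(U))/\mu(\pi(U))$, which preserves its relative entropy.

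We construct $U'$ with this law by Marton's coupling. Enumerate the tokens. At token $s$, let $\zeta_s$ be the required conditional density of $U'_s$ given the earlier coordinates of $U'$. Set $U'_s=U_s$ with probability $\min\{1,\zeta_s(U_s)\}$. Otherwise draw $U'_s$ with density proportional to $(\zeta_s-1)_+$.

Put $a_s(U)=\Pr(U'_s\ne U_s\mid U)$. We use Jensen's inequality, the bound $(1-z)_+^2\le2(z\log z-z+1)$, and the chain rule:
$$\sum_s\mathbb Ea_s^2\le\sum_s\mathbb E\int_0^1(1-\zeta_s)_+^2\le2\,\mathrm{KL}(\nu\|\mu).\tag{9}$$
This coupling does not depend on any token distribution.

Let $\bar P_i=\mathbb E_{\pi\sim\nu}F_{PR}(P_i,\pi)$. Apply Lemma B.4 to $P_i$ with $S=\{s:U_s\ne U'_s\}$. By Cauchy–Schwarz,
$$\langle\bar P_i-P_i,f\rangle\le\mathbb E\sum_sa_s\Gamma_s\le\Big(C\operatorname{Var}_{P_i}(f)\sum_sP_i(s)(1-P_i(s))\,\mathbb Ea_s^2\Big)^{1/2}.$$
Taking $f=\bar P_i/P_i-1$ gives
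$$\chi^2(\bar P_i\|P_i)\le C\sum_sP_i(s)(1-P_i(s))\,\mathbb Ea_s^2.$$

Consider the beta rules of strengths $\gamma\delta_i$, where $\gamma\in(0,1]$. Since $\mathrm{KL}\le\chi^2$, the left side of (E) is at most
$$\gamma^2\sum_i\delta_i^2\chi^2(\bar P_i\|P_i)\le C\gamma^2\mathcal L\sum_s\mathbb Ea_s^2\le2C\gamma^2\mathcal L\,\mathrm{KL}(\nu\|\mu),$$
by (9). If $\mathcal L\le1$, then (E) holds for a universal $\gamma>0$. Theorem 4.4(b) with $B=16$ completes the proof. $\square$

### B.6 Proof of Theorem 5.4

**Part 1. Necessity.** Let every $P_i$ be uniform on the same two tokens, written $\pm1$. Let $\sigma$ be the one that comes later in $\pi$. Then $\mathbb E[\sigma X_i]=1-2\beta$. In a cancelling law the $X_i$ are independent fair signs, so
$$m(1-2\beta)=\mathbb E\Big[\sigma\sum_iX_i\Big]\le\mathbb E\Big|\sum_iX_i\Big|=m\rho_m.$$

**Part 2. One response.** Fix $i$ and condition on all $\pi_a$. The signs $\sigma_a\xi_{a,i}$ are independent across contexts. By symmetry among the $m$ indices, each has mean $\rho_m$. Response $i$ consults each of them at most once. By (2), given its prefix, its next token at a new context has law
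$$P+\frac\delta{\rho_m}\,\rho_m\big(F_{PR}(P,\pi_a)-P\big)=F_\beta(P,\pi_a).$$
This proves (a).

**Part 3. All responses.** Put $\tilde\pi_a=\pi_a^{\sigma_a}$. Reversal preserves the uniform law, so the family $(\tilde\pi_a)$ is independent of all the signs. Moreover,
$$\pi_a^{\sigma_a\xi_{a,i}}=\tilde\pi_a^{\xi_{a,i}}.$$
Condition on $(\tilde\pi_a)$. Each step then samples either from $P$, or from $F_{PR}(P,\tilde\pi_a^{\xi_{a,i}})$ with a fair sign that no earlier step has consulted. By (2), its law given the entire earlier transcript is $P$. This proves (b).

Applying Parts 2 and 3 to a single context shows that $F_\beta$ is cancellable at every $P_1,\dots,P_m$. $\square$
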